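# An Exact Polynomial-Time Algorithm for Balanced 2-Clustering of Noisy Points in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced variance-based 2-clustering with a given center is strongly NP-hard, but its statistical application calls for an optimal partition of a random sample. We ask whether the problem is hard on such inputs. Suppose that the prescribed cluster sizes differ by a fixed fraction of the number of points, and that the input consists of arbitrary points of the unit ball perturbed by noise of a fixed level. We present an exact algorithm that, with high probability, runs in time polynomial in both the number of points and the dimension. No separation between clusters is assumed, and it is enough to perturb two coordinates of each point. The algorithm lists all local minima, and it also applies to min-sum 2-clustering with given sizes. If the relative size difference or the noise level is polynomially small, the perturbed problem is NP-hard again.

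**Keywords:** Balanced clustering · Exact algorithm · Unbounded dimension · Smoothed complexity · Local minima

## 1 Introduction

This paper concerns the exact solution, on random inputs, of a quadratic Euclidean 2-clustering problem in which each cluster is weighted by its cardinality.

Kel'manov and Motkova [1] motivate this problem by a statistical test whose first step is to partition a sample optimally. Because the problem is NP-hard, they approximate the optimum and bound the dimension. A sample, however, is not a worst-case input. We show that for unequal cluster sizes neither concession is needed, and that the reason lies in the cardinality weights.

Section 2 states the problem and compares known and new results. Section 3 proves the auxiliary statements. Section 4 gives the algorithm, its analysis, and a complementary hardness result.

## 2 Problem Formulation, Related Problems, Known and New Results

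We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\mathbf E$ for expectation, and $\triangle$ for symmetric difference. A cluster $C$ is a subset of $I=\{1,\dots,N\}$, and $\bar y(C)$ is the centroid of its points. Time is counted in operations on real numbers.

**Problem 1** (*Balanced variance-based 2-clustering with given center* [1,2]). *Given* $y_1,\dots,y_N\in\mathbb R^q$ and an integer $1\le M<N$. *Find* $C\subset I$ with $|C|=M$ that minimizes
$$F_1(C)=M\sum_{i\in C}\|y_i-\bar y(C)\|^2+(N-M)\sum_{i\notin C}\|y_i\|^2 .$$

**Problem 2** (*Min-sum 2-clustering with given sizes*). For the same input and constraint, minimize
$$F_2(C)=M\sum_{i\in C}\|y_i-\bar y(C)\|^2+(N-M)\sum_{i\notin C}\|y_i-\bar y(I\setminus C)\|^2 .$$

A feasible set is a *local minimum* if no exchange of two points between the clusters decreases the objective.

We consider two input models with a noise level $0<\sigma\le1$. In both, $q\ge2$, the points $x_1,\dots,x_N$ of the unit ball are arbitrary and unknown, and the $y_i$ are independent.

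- **(G)** The point $y_i$ is Gaussian with mean $x_i$, and the eigenvalues of its covariance matrix lie in $[\sigma^2,1]$.
- **(P)** The point $y_i$ is uniform in a two-dimensional disc of radius $\sigma$ centered at $x_i$. The plane of the disc is arbitrary and may depend on $i$.

After scaling and conditioning on the labels, (G) covers samples from mixtures of standard Gaussians with bounded means. This includes pure noise and the Gaussian case of the two-distribution hypothesis of [1] with a bounded unknown mean.

Problem 1 is strongly NP-hard and has no FPTAS unless P = NP [2]. In fixed dimension it has an FPTAS [1,3], and it can be solved in time $N^{O(q)}$ by enumerating partitions by spheres, as in [4]. For arbitrary dimension there are a PTAS [5] and an asymptotically exact randomized algorithm [6]. Neither guarantees an optimal partition.

For related problems, the known exact algorithms take exponential time in unbounded dimension [7], and 2-means is W[1]-hard with respect to the dimension [8]. For min-sum 2-clustering with free sizes, even finding a local optimum is PLS-complete [9].

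Smoothed analysis [10] gives polynomial bounds for Lloyd's method [11], and a bound exponential in $q$ for local search in min-sum 2-clustering [12]. These methods reach one local optimum, which need not be global. Global optima of dense Max-Cut and of 2-means can be found in polynomial time under stability assumptions that give every point a margin [13,14]. Noisy samples need not have such a margin. The theory of Beier and Vöcking [15] treats perturbed linear objectives and constraints, whereas here the perturbed data enter a quadratic objective.

**New results.** We give a deterministic algorithm that lists all local minima of either problem, and hence finds a global one. Let $|2M-N|\ge\beta N\ge2$. In both models, for every $\eta\in(0,1)$, the running time is at most
$$(qN/\eta)^{O((\sigma^2\beta)^{-15})}$$
with probability at least $1-\eta$ (Theorem 1). The exponent does not depend on $q$. To our knowledge, no polynomial bound was known in unbounded dimension even for a standard Gaussian sample. The exponent is large, so the result classifies the problem and is not meant as a practical method. In model (P), neither $\beta$ nor $\sigma$ can be lowered to $N^{-\gamma}$, for any $\gamma>0$, without restoring NP-hardness (Theorem 2).

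Our starting point is the term $(2M-N)\|y\|^2$ in Lemma 4 of [1]. For noisy points it acts as a random external field of the same order as the total interaction with the other points. Large random fields were used in [16] for approximate counting in Ising models on sparse graphs. Here all pairs interact, and the field need not dominate the interaction.

Several tools are borrowed. Lemma 3 combines subspace enumeration (see [17]) with rounding and dynamic programming. The two-stage prediction in Lemma 4 follows Karpinski and Schudy [18]. Lemma 5 uses Maurey's sampling argument [19], together with the idea of describing a solution without exposing the relevant random variables, as in [20].

## 3 Foundations of the Algorithm

We first isolate the only property of the noise that is needed. Put $\kappa(y)=\max\{1,\|y\|\}$. A random point $y$ is *$\phi$-smooth* if
$$\mathbf E\Big[e^{\langle u,y\rangle^2}\,\mathbf 1\big\{\,\big|\|y-c\|^2-r\big|\le t\kappa(y)\big\}\Big]\le\phi\min\{t,1\}\tag{1}$$
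for all $u,c\in\mathbb R^q$ with $\|u\|\le1$, all $r\in\mathbb R$, and all $t>0$. Such a point is unlikely to lie near any fixed sphere. Letting $t\to\infty$ gives
$$\mathbf E\,e^{\langle u,y\rangle^2}\le\phi,\tag{2}$$
and in particular $\phi\ge1$. Both problems are invariant under scaling, so the next lemma covers our two models.

**Lemma 1.** *The points $y_i/4$ in model (G) and the points $y_i/2$ in model (P) are $O(\sigma^{-2})$-smooth, with a constant independent of $q$.*

*Proof.* In model (P), the point $y=y_i/2$ lies in the unit ball and is uniform in a disc of area $\pi\sigma^2/4$. In the plane of this disc, the event in (1) defines a set of area at most $2\pi t$. Hence $\phi=8e/\sigma^2$ suffices.

In model (G), write $y=y_i/4=(x_i+\Sigma^{1/2}\xi)/4$, where $\xi$ is standard Gaussian. With $u'=\Sigma^{1/2}u$ we have $\|u'\|\le1$ and $\langle u,y\rangle^2\le(1+\langle u',\xi\rangle^2)/8$. Multiply the density of $\xi$ by
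$$\exp\big(\langle u',\xi\rangle^2/8+\|\xi\|^2/(8q)\big).$$
The resulting measure has mass at most $(5/8)^{-1/2}(1-1/(4q))^{-q/2}<2$. So the left side of (1) is at most $2e^{1/8}$.

After normalization, this measure is Gaussian with all covariance eigenvalues at least 1. Under it, $16\|y-c\|^2/\sigma^2$ is a mixture of noncentral $\chi^2_q$ variables, and hence a mixture of central $\chi^2_{q'}$ variables with $q'\ge q$. Each of these has density at most $q^{-1/2}$, by Stirling's formula.

On the event $j\le\|\xi\|^2/q<j+1$ we have $\kappa(y)\le\sqrt{q(j+1)}$ and $1\le e^{-j/8}e^{\|\xi\|^2/(8q)}$. Therefore the left side of (1) is also at most
$$2e^{1/8}\sum_{j\ge0}e^{-j/8}\cdot 2t\sqrt{q(j+1)}\cdot\frac{16}{\sigma^2\sqrt q}=O(t/\sigma^2).\qquad\square$$

Next we put the two problems in a common form. Let
$$(a,\omega)=(2M-N-1,\ 0)\ \text{ for Problem 1},\qquad (a,\omega)=(M-N/2,\ 1/2)\ \text{ for Problem 2},$$
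and let $\chi_i(B)=\mathbf 1\{i\in B\}-\omega$. Note that $|a|\le N$. Expanding the squares gives
$$F_1(C)=(N-M)\sum_{i\in I}\|y_i\|^2+(2M-N)\sum_{i\in C}\|y_i\|^2-\Big\|\sum_{i\in C}y_i\Big\|^2\tag{3}$$
and $F_2(C)=F_1(C)-\|\sum_{i\notin C}y_i\|^2$. Consequently, up to terms independent of $C$, both $F_1$ and $F_2/2$ (the latter by the parallelogram law) have the form
$$H(C)=a\sum_{i\in C}\|y_i\|^2-\sum_{i\ne j}\chi_i(C)\chi_j(C)\langle y_i,y_j\rangle,\tag{4}$$
where the last sum is over ordered pairs.

For a *threshold* $\theta\in\mathbb Z$, put
$$b_i=\frac{a\|y_i\|^2-\theta}{2\kappa(y_i)},\qquad K_{ij}=\frac{\langle y_i,y_j\rangle}{\kappa(y_i)}\quad(i\ne j),\qquad K_{ii}=0 .$$
The *system on* $J\subseteq I$ consists of these numbers for $i,j\in J$. It depends only on $\theta$ and the points indexed by $J$. For subsets of $J$, of any cardinality, define
$$h_i(B)=b_i-\sum_{j\in J}K_{ij}\chi_j(B),\qquad d(B,C)=\max_{i\in J}|h_i(B)-h_i(C)|,$$
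$$L(B,t)=\{i\in J:|h_i(B)|\le t\},\qquad w(A)=|A|+\max_{i\in J}\sum_{j\in A}K_{ij}^2 .$$
An empty maximum is zero. We call $L(B,t)$ a *layer* and $w(A)$ the *weight* of $A$. A set $B$ is *$t$-stable* if $h_i(B)\le t$ for $i\in B$ and $h_i(B)\ge-t$ for $i\in J\setminus B$.

The weight is monotone under inclusion. If $z\in[-1,1]^J$ has at most $n$ nonzero entries, all in $A$, then the Cauchy–Schwarz inequality gives, for every $i\in J$,
$$\Big|\sum_jK_{ij}z_j\Big|\le\min\big\{\sqrt{n\,w(A)},\ w(A)\big\}.\tag{5}$$

**Lemma 2.** *Let $\tau=1+\max_{i,j}|K_{ij}|$ and $\Theta=1+3N\max_i\|y_i\|^2$. Every local minimum $C$ is $\tau$-stable in the system on $I$ for some integer $\theta$ with $|\theta|\le\Theta$.*

*Proof.* Put $g_i=a\|y_i\|^2-2\sum_{l\ne i}\chi_l(C)\langle y_i,y_l\rangle$. Then $|g_i|\le\Theta-1$ and $h_i(C)=(g_i-\theta)/(2\kappa(y_i))$. Exchanging $i\in C$ with $j\notin C$ changes (4) by $g_j-g_i+2\langle y_i,y_j\rangle$, so this quantity is nonnegative.

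Choose $j\notin C$ with the least $g_j$, and let $\theta=\lfloor g_j\rfloor$. Then $h_i(C)\ge0$ for $i\notin C$, and $h_i(C)\le\frac12+K_{ij}$ for $i\in C$. $\square$

From now on $a\ne0$. Put $\lambda=\phi N/|a|\ge\phi$, let $\Lambda$ be the power of two in $[100\lambda,200\lambda)$, and set
$$\delta=\frac1{128\Lambda^2},\qquad D=\frac{4\Lambda}\delta,\qquad m=4D^3,\qquad G=(8m)^m .$$

A *node* of a system is a pair $(B,t)$, where $B\subseteq J$ and $t$ is a power of two. It represents the guess that the unknown set $C$ satisfies $d(B,C)\le t$. Its *active set* is $A=L(B,2t)$. Its *completions* are the subsets of $J$ that agree outside $A$ with $\{i:h_i(B)<0\}$.

**Lemma 3.** *Let $w(A)\le4\Lambda t$. In time $(Nm)^{O(m)}$ one can construct a family $\mathcal N$ of at most $G$ completions such that, for every completion $C$, some $B'\in\mathcal N$ satisfies*
$$\sum_{i\in A}\big(h_i(B')-h_i(C)\big)^2\le(\delta t)^3.\tag{6}$$

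*Proof.* Put $W=4\Lambda t$ and $\rho=(\delta t)^{3/2}$, so that $W^3=m\rho^2/4$. The matrix $K_A=(K_{ij})_{i,j\in A}$ has Frobenius norm at most $W$. Let $P$ be the orthogonal projection onto its top $\min\{m,|A|\}$ left singular vectors. Then $K_A-PK_A$ has operator norm at most $W/\sqrt m$. Since $|A|\le W$, every $z\in\{0,\pm1\}^A$ satisfies
$$\|(K_A-PK_A)z\|\le\rho/2,\qquad\|PK_Az\|\le\rho\sqrt m/2 .$$

In the range of $P$, round each column of $PK_A$ to the nearest point of a cubic lattice with spacing $\rho/(4N\sqrt m)$. The resulting matrix $R$ satisfies $\|(R-PK_A)z\|\le\rho/8$. All vectors $Rz$ with $z\in\{0,1\}^A$ lie in a cube of side $2\rho\sqrt m$, which contains at most $(8Nm+1)^m$ lattice points. Dynamic programming over the columns finds all these vectors, with one $z$ for each.

Divide the cube into at most $G$ cells of side $\rho/(4\sqrt m)$, and keep one $z$ from each occupied cell. These indicator vectors define $\mathcal N$. If $Rz$ and $Rz'$ lie in the same cell, then
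$$\|K_A(z-z')\|\le\rho/2+\rho/8+\rho/4<\rho,$$
which is (6). The remaining slack allows the use of approximate singular vectors. $\square$

We fix a deterministic implementation of Lemma 3 and arrange the nodes in a tree. A node with $w(A)>4\Lambda t$ has no children. Otherwise, for each $B'\in\mathcal N$, form the completion $B''$ with
$$B''\cap A=\{i\in A:h_i(B')<0\}.$$
The pair $(B'',t/2)$ is a *child* of $(B,t)$ if $B''$ is $7\Lambda t$-stable. Every node has at most $G$ children.

A node is *safe* if $w(A)\le4\Lambda t$ and every $7\Lambda t$-stable set $B'\in\mathcal N$ satisfies
$$|A\cap L(B',2\delta t)|\le5\Lambda\delta t.\tag{7}$$
Safety can be checked directly from the data.

**Lemma 4.** *Let $(B,t)$ be a node, and let $C$ be a $t$-stable set with $d(B,C)\le t$.*

(1) *The set $C$ is a completion, and $A\subseteq L(C,3t)$.*

(2) *Suppose also that $C$ is $\delta t$-stable, and that either the node is safe or*
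$$w(L(C,3t'))\le4\Lambda t'\quad\text{for }t'\in\{t,\delta t\}.\tag{8}$$
*Then some child $(B'',t/2)$ satisfies $d(B'',C)\le t/2$.*

*Proof.* For $i\notin A$, the number $h_i(C)$ has the sign of $h_i(B)$ and modulus greater than $t$. By stability, $i\in C$ exactly when this sign is negative. For $i\in A$ we have $|h_i(C)|\le3t$. This proves the first statement.

Under either assumption of the second statement, $w(A)\le4\Lambda t$. By (5), every completion $B'$ has $d(B',C)\le4\Lambda t$. Hence every completion is $7\Lambda t$-stable: on $A$ we have $|h_i(B')|\le3t+4\Lambda t$, and outside $A$ the set $B'$ agrees with the $t$-stable set $C$.

Take $B'\in\mathcal N$ satisfying (6), and put
$$X=\{i\in A:|h_i(B')-h_i(C)|>\delta t\},\qquad U=A\cap L(B',2\delta t).$$
By (6), $|X|\le\delta t$. Also $|U|\le5\Lambda\delta t$. For a safe node this is (7), and under (8) it follows from $U\subseteq X\cup L(C,3\delta t)$.

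For $i\in A\setminus(X\cup U)$, the number $h_i(C)$ has the sign of $h_i(B')$ and modulus greater than $\delta t$. So the completion $B''$ formed from $B'$ agrees with $C$ at $i$. Thus $|B''\triangle C|\le6\Lambda\delta t$, and (5) gives
$$d(B'',C)\le\sqrt{6\Lambda\delta t\cdot4\Lambda t}<t/2 .$$
Being a completion, $B''$ is $7\Lambda t$-stable, so $(B'',t/2)$ is a child. $\square$

Call the system on $I$ *$s_0$-regular* if
$$w(L(B,s))\le\Lambda s\tag{9}$$
for every power of two $s\ge s_0$ and every $Ds$-stable set $B$.

A layer consists of points near a sphere, so (1) suggests that (9) should hold. The difficulty is that the sphere depends on the points, and there are too many sets $B$ for a union bound. We use Lemma 4 to describe the sphere briefly while exposing only a few points of the layer.

**Lemma 5.** *Let $y_1,\dots,y_N$ be independent and $\phi$-smooth. Fix $\theta$ and powers of two $T_0,s_0\ge1$. Put $V=2D^2$ and $k=\lceil8V^2\ln V\rceil$. The probability that $w(I)\le T_0$ and the system on $I$ is not $s_0$-regular is at most*
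$$2\,G^{\log_2T_0}\,(5NV)^{k+2}\,e^{-\Lambda s_0/2}.\tag{10}$$

*Proof.* For $v\in\mathbb R^q$, put
$$f_v(y)=\frac{a\|y\|^2-2\langle y,v\rangle-\theta}{2\kappa(y)} .$$
Applying (1) with $c=v/a$ gives, for fixed $v$, $\|u\|\le1$, and $x>0$,
$$\mathbf E\big[e^{\langle u,y_j\rangle^2}\mathbf 1\{|f_v(y_j)|\le x\}\big]\le2\lambda x/N.\tag{11}$$

Suppose that the event in the lemma occurs. Choose a set $B$ that violates regularity, and let $s\ge s_0$ be the largest power of two for which (9) fails for this $B$. Then $B$ is $Ds$-stable, (9) holds for $B$ at all larger powers of two, and the layer $S=L(B,s)$ satisfies
$$\Lambda s<w(S)\le2\Lambda s.\tag{12}$$

*Step 1: a coarse description that does not use the points of $S$.* Consider the system on $J=I\setminus S$, and mark its quantities by the superscript $J$. Let $C=B\setminus S$. By (5) and (12),
$$|h_i^J(C)-h_i(B)|\le2\Lambda s\qquad(i\in J).$$
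So $C$ is $2Ds$-stable in this system. For every power of two $t'\ge2Ds$ we also have
$$L^J(C,3t')\subseteq L(B,4t'),\qquad w^J\big(L^J(C,3t')\big)\le w(L(B,4t'))\le4\Lambda t'.$$
Put $t_1=2Ds/\delta$. Thus, for every power of two $t\ge t_1$, the set $C$ is $\delta t$-stable and satisfies (8).

Start at the node $(\varnothing,\max\{T_0,t_1\})$ of the system on $J$. By (5), $d^J(\varnothing,C)\le T_0$. Repeated use of Lemma 4 gives a path of length at most $\log_2T_0$ to a node $(B_1,t_1)$ with $d^J(B_1,C)\le t_1$.

Let $C_1=\{i\in J:h^J_i(B_1)<0\}$ and $Z=L(B,4t_1)$. By the first statement of Lemma 4, $C\triangle C_1\subseteq Z$. Moreover, $S\subseteq Z$ and $w(Z)\le4\Lambda t_1=Vs$. Define
$$v=\sum_{j\in J}\chi_j(C_1)y_j,\qquad z_j=\begin{cases}\chi_j(B)-\chi_j(C_1),&j\in J,\\ \chi_j(B),&j\in S.\end{cases}$$
The vector $z$ is supported on $Z$, and its entries lie in $\{0,\pm\frac12,\pm1\}$. For $i\in S$,
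$$h_i(B)=f_v(y_i)-\sum_{j\in Z}K_{ij}z_j.\tag{13}$$
Together with (5), this gives
$$|f_v(y_i)|\le2Vs\qquad(i\in S).\tag{14}$$

*Step 2: a fine description that uses few points of $S$.* Draw $j_1,\dots,j_k$ independently and uniformly from $Z$. For each $i$, the quantity $\frac{|Z|}k\sum_lK_{ij_l}z_{j_l}$ is an unbiased estimate of the sum in (13). Its variance is at most $w(Z)^2/k\le V^2s^2/k$. By Chebyshev's inequality and averaging, some draw has error greater than $s$ for at most
$$|S|V^2/k\le\Lambda s/(4\ln V)$$
indices $i\in S$. Fix such a draw.

Let $i_0$ attain the maximum in the definition of $w(S)$. Let $Q\subseteq S$ consist of the indices with error greater than $s$, together with those of $i_0,j_1,\dots,j_k$ that lie in $S$. Then
$$V^{|Q|}\le V^{k+1}e^{\Lambda s/4}.\tag{15}$$
Put $v'=v+\frac{|Z|}k\sum_lz_{j_l}y_{j_l}$. No index in $S\setminus Q$ was drawn, so (13) gives
$$|f_{v'}(y_i)|\le2s\qquad(i\in S\setminus Q).\tag{16}$$

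*Step 3: the union bound.* For a given $s$, a *witness* consists of sets $Q\subseteq S\subseteq I$ and a *record*. The record lists the child numbers along the path, the number $|Z|$, the pairs $(j_l,z_{j_l})$, and the index $i_0$. We require (15), and we require that $S\setminus Q$ avoid $i_0,j_1,\dots,j_k$. There are at most $G^{\log_2T_0}N^2(5N)^k$ records.

Fix a witness in advance of the data. Then $v$ is a function of the points outside $S$; put $v=0$ if the recorded path does not exist. The vectors $v'$ and $u=y_{i_0}/\kappa(y_{i_0})$ are functions of the points outside $S\setminus Q$. Call the witness *valid* if (14) and (16) hold and
$$\sum_{j\in S}(1+K_{i_0j}^2)>\Lambda s .$$
Steps 1 and 2 show that the event in the lemma yields a valid witness for some $s\ge s_0$.

By Markov's inequality, a fixed witness is valid with probability at most
$$e^{-\Lambda s}\,\mathbf E\Big[\prod_{j\in Q}e^{1+K_{i_0j}^2}\mathbf 1\{|f_v(y_j)|\le2Vs\}\prod_{j\in S\setminus Q}e^{1+K_{i_0j}^2}\mathbf 1\{|f_{v'}(y_j)|\le2s\}\Big].$$
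Here $K_{i_0j}=\langle u,y_j\rangle$ for $j\ne i_0$, and $K_{i_0i_0}=0$. Put $p=4e\lambda s/N$, and apply (11) in the following order.

1. Integrate over the points of $S\setminus Q$, with $u$ and $v'$ fixed. Each contributes a factor at most $p$.
2. Integrate over the points of $Q\setminus\{i_0\}$, with $u$ and $v$ fixed. Each contributes at most $Vp$.
3. If $i_0\in Q$, integrate over $y_{i_0}$, using (11) with the zero vector in place of $u$. This contributes at most $Vp$.

The probability is therefore at most $e^{-\Lambda s}V^{|Q|}p^{|S|}$. Now use (15) and
$$\sum_{Q\subseteq S\subseteq I}p^{|S|}=(1+2p)^N\le e^{8e\lambda s}\le e^{\Lambda s/4}.$$
For the given $s$, a valid witness exists with probability at most $G^{\log_2T_0}(5NV)^{k+2}e^{-\Lambda s/2}$. Summing over $s=s_0,2s_0,\dots$ gives (10). $\square$

## 4 Exact Algorithm

The algorithm tries all thresholds and, for each of them, traverses the tree of Section 3. Every level halves the uncertainty in the numbers $h_i(C)$. The branching is bounded in terms of $\lambda$ alone, and the depth is logarithmic. When refinement stops, typically only logarithmically many points remain active, and all their assignments are examined. An unsafe node is also handled by enumeration, so correctness does not depend on the noise.

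**Algorithm $\mathcal A$.**

*Input:* points $y_1,\dots,y_N$ and numbers $M$ and $\phi$.

**Step 1.** Compute $K$, $\tau$, $\Theta$, and the least power of two $T\ge w(I)$.

**Step 2.** For each integer $\theta$ with $|\theta|\le\Theta$, form the system on $I$ and process the root $(\varnothing,T)$ by Steps 3 and 4.

**Step 3.** If the current node $(B,t)$ is safe and $\delta t\ge\tau$, construct its children and process each of them recursively.

**Step 4.** Otherwise, examine all $2^{|A|}$ completions of the node, and record those that have cardinality $M$ and are local minima.

*Output:* the recorded sets, and one of them with the least objective value.

**Theorem 1.** *Let $a\ne0$. On every input, Algorithm $\mathcal A$ finds all local minima and an optimal solution of Problem 1 (respectively, Problem 2). Suppose that the points are independent and $\phi$-smooth, and let $\eta\in(0,1)$. Then, with probability at least $1-\eta$, both the running time and the number of local minima are at most*
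$$(qN/\eta)^{O(\lambda^{15})},\qquad\lambda=\phi N/|a|.$$

*Proof.* We first prove correctness. Let $C$ be a local minimum, and take $\theta$ from Lemma 2. We have $T\ge2+\max_{i,j}K_{ij}^2\ge\tau$, and $d(\varnothing,C)\le T$ by (5). So the root satisfies $t\ge\tau$ and $d(B,C)\le t$.

If Step 3 is applied to a node with these two properties, Lemma 4 gives a child with the same properties. Since $t$ halves each time, Step 4 is eventually applied to such a node. By Lemma 4, $C$ is one of its completions and is recorded.

We now bound the running time. Put $\ell=\ln(4qN^2\phi/\eta)$. By (2), independence, and Markov's inequality, with probability at least $1-\eta/2$ all coordinates of the points and all entries $K_{ij}$ have squares at most $\ell$. In that case
$$\tau\le2\ell,\qquad\Theta\le4qN\ell,\qquad T\le T_0,$$
where $T_0$ is the least power of two not less than $2N\ell$.

Let $s_0\ge2\ell$ be the least power of two for which (10) is at most $\eta/(18qN\ell)$. Apply Lemma 5 to the at most $9qN\ell$ integers $\theta$ with $|\theta|\le4qN\ell$. With probability at least $1-\eta$, the three bounds above hold and every system considered by the algorithm is $s_0$-regular. Assume this from now on. Since $\ln G=O(\Lambda^9\ln\Lambda)$, $k=O(\Lambda^{12}\ln\Lambda)$, and $\phi\le\Lambda$, we have
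$$\Lambda s_0=O\big(\Lambda^{13}\ln(qN/\eta)\big).\tag{17}$$

Every visited node with $\delta t\ge s_0$ is safe. Indeed, at the root $w(A)\le T$. At any other node the set $B$ is $14\Lambda t$-stable, so (9) with $s=2t$ gives $w(A)\le2\Lambda t$. Condition (7) follows from (9) with $s=2\delta t$, because then $Ds=8\Lambda t$.

Since $\tau\le s_0$, Step 4 is applied only when $\delta t<s_0$. At such a node $|A|\le2\Lambda s_0/\delta$. For the root this follows from $|A|\le T$, and for other nodes from (9) with $s=2s_0/\delta$. By (17), the node has at most
$$2^{2\Lambda s_0/\delta}=(qN/\eta)^{O(\Lambda^{15})}$$
completions, each of which is tested in polynomial time.

Finally, every visited node has $t\ge1$, so each tree has at most $2G^{\log_2T_0}$ visited nodes. Step 3 takes time $(Nm)^{O(m)}$ per node. Multiplying these bounds by the number of thresholds proves the theorem. $\square$

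*Remark 1.* If $|2M-N|\ge\beta N\ge2$, then $|a|\ge\beta N/2$. Lemma 1 then gives $\lambda=O(1/(\sigma^2\beta))$ in both models, which is the bound stated in Section 2. If $1/\sigma$ and $1/\beta$ are polylogarithmic in $N$, the time is quasi-polynomial.

*Remark 2.* The argument depends on the cardinality weights. The unweighted problem with a given center (problem (5) in [1]) also reduces to (4), but with $a=-1$ for every $M$. For it, Theorem 1 gives nothing.

The next theorem shows that polynomial time cannot be expected for $\lambda=O(N^\gamma)$, however small $\gamma$ is. We use the NP-hardness of Max-Cut in cubic graphs [21].

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ and one of the regimes*

(i) $\sigma=1$ *and* $M=N/2+\lceil N^{1-\gamma}\rceil$;

(ii) $\sigma=1/\lceil N^{\gamma/2}\rceil$ *and* $M=N/4$.

*From a cubic graph one can construct in polynomial time an instance of model (P) in this regime with the following property. For every outcome of the noise, the size of a maximum cut can be computed in polynomial time from the points and the optimal value of Problem 1 or Problem 2.*

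*Proof.* Let the graph have $n$ vertices, where we may assume that $n$ is large, and let $\mu$ be the size of its maximum cut. Orient the edges arbitrarily. Let $v_l$ be one half of the signed incidence vector of vertex $l$. Then $\|v_l\|^2=3/4$, and by convexity
$$\max_{z\in[-1,1]^n}\Big\|\sum_lz_lv_l\Big\|^2=\max_{z\in\{\pm1\}^n}\ \frac14\sum_{\text{edges }ll'}(z_l-z_{l'})^2=\mu .$$

Put $r=n^{\lceil3/\gamma\rceil}$. As the points $x_i$, take $r$ copies of each of $\pm v_1,\dots,\pm v_n$. In regime (ii), add $2nr$ copies of the origin. Perturb each point in two additional coordinates reserved for it.

For every feasible $C$ we have $\|\sum_{i\in C}x_i\|^2\le r^2\mu$. We also have
$$(2M-N)\sum_{i\in C}\|x_i\|^2\ge\tfrac34M(2M-N),$$
because all norms are equal in regime (i) and $2M-N<0$ in regime (ii).

Let $z\in\{\pm1\}^n$ define a maximum cut, and take all $nr$ copies of the vectors $z_lv_l$. In regime (ii) this set attains both bounds. In regime (i) we add any $\lceil N^{1-\gamma}\rceil$ further points, which changes the squared norm of the sum by $O(N^{2-\gamma})$.

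The noise vectors are orthogonal to one another and to all $x_i$. So they change the last two terms of (3) by at most $(|2M-N|+1)N\sigma^2=O(N^{2-\gamma})$. Hence
$$\min F_1=(N-M)\sum_{i\in I}\|y_i\|^2+\tfrac34M(2M-N)-r^2\mu+O(N^{2-\gamma}).$$
Since $N\le4nr$ and $N^\gamma\ge n^3$, the error is $O(r^2/n)$, and rounding recovers $\mu$. Since $\sum_ix_i=0$, the same formula holds for $F_2$ with $2r^2\mu$ in place of $r^2\mu$. $\square$

## 5 Conclusion

When the prescribed sizes differ by a fixed fraction, noise of any fixed level makes balanced 2-clustering exactly solvable in polynomial time, with high probability and in every dimension. This holds with or without a given center, and the objective then has only polynomially many local minima. For planar noise, a polynomially small relative size difference or noise level restores NP-hardness.

Two questions remain open. The first is whether the running time can be brought to the form $f(\lambda)(qN)^{O(1)}$. The second is the complexity of splitting a standard Gaussian sample into equal halves, which neither of our theorems covers.

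## References

1. Kel'manov, A., Motkova, A.: A fully polynomial-time approximation scheme for a special case of a balanced 2-clustering problem. In: DOOR 2016. LNCS, vol. 9869, pp. 182–192 (2016)
2. Kel'manov, A.V., Pyatkin, A.V.: On the complexity of some quadratic Euclidean 2-clustering problems. Comput. Math. Math. Phys. **56**(3), 491–497 (2016)
3. Kel'manov, A., Motkova, A., Shenmaier, V.: An approximation scheme for a weighted two-cluster partition problem. In: AIST 2017. LNCS, vol. 10716 (2018)
4. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: SoCG 1994, pp. 332–339 (1994)
5. Panasenko, A.: A PTAS for one cardinality-weighted 2-clustering problem. In: MOTOR 2019. LNCS, vol. 11548 (2019)
6. Kel'manov, A.V., Panasenko, A.V., Khandeev, V.I.: Randomized algorithms for some hard-to-solve problems of clustering a finite set of points in Euclidean space. Comput. Math. Math. Phys. **59**(5) (2019)
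7. Aman, E., Karthik C. S., Punna, S.: On connections between $k$-coloring and Euclidean $k$-means. arXiv:2405.13877
8. Bai, T., Fomin, F., Xu, X.: Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377
9. Manthey, B., Morawietz, N., van Rhijn, J., Sommer, F.: Complexity of local search for Euclidean clustering problems. arXiv:2312.14916
10. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3) (2004)
11. Arthur, D., Manthey, B., Röglin, H.: Smoothed analysis of the $k$-means method. J. ACM **58**(5) (2011)
12. Etscheid, M., Röglin, H.: Smoothed analysis of the squared Euclidean maximum-cut problem. In: ESA 2015 (2015)
13. Bilu, Y., Daniely, A., Linial, N., Saks, M.: On the practically interesting instances of MAXCUT. arXiv:1205.4893
14. Dutta, A., Vijayaraghavan, A., Wang, A.: Clustering stable instances of Euclidean $k$-means. arXiv:1712.01241
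15. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**(4) (2006)
16. Helmuth, T., Lee, H., Perkins, W., Ravichandran, M., Wu, Q.: Approximation algorithms for the random-field Ising model. arXiv:2108.11889
17. Kolla, A.: Spectral algorithms for unique games. Comput. Complexity **20**(2) (2011)
18. Karpinski, M., Schudy, W.: Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In: STOC 2009 (2009)
19. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
20. Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. SIAM J. Comput. **41**(5) (2012)
21. Yannakakis, M.: Node- and edge-deletion NP-complete problems. In: STOC 1978, pp. 253–264 (1978)
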